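\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{The Largest Conformal Adjustment\\ to a Highest Density Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal highest conditional density sets move the cutoff of a fitted density until a calibration sample is covered at the nominal rate. We ask which fitted density needs the largest move. For Gaussian mixtures with any number of components, including Gaussian kernel estimates, we find the exact worst-case tail probabilities of the adjustment, at every calibration size $n$ and every total variation error of the fit. Nothing is assumed about the shape of the true density. If the response has two or more dimensions, the worst mixture is a single Gaussian. For a scalar response it is not, and the worst-case adjustment of a correctly specified model has order $(\log n/n)^{1/2}$. We also determine the worst case, up to constants, for every continuous spherical log-concave kernel. For the Epanechnikov kernel it is $n^{-1/4}$ in every dimension.
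\end{abstract}

\section{Background}

A highest density set collects the points at which a density $g$ exceeds a cutoff. The cutoff is a quantile of $g(Y)$ for $Y\sim g$ \citep{hyndman}. \citet{sampson} proposed conformal highest conditional density sets (CHCDS), which add a common number $\hat q$ to the cutoffs of a fitted conditional density. Coverage then holds for any fit, and the appeal of the method is that $\hat q$ should be negligible for a good one. The size of $\hat q$ also has a practical meaning, since the prediction set is the whole space wherever the adjusted cutoff is negative.

A good fit is not enough to make $\hat q$ small. If little probability lies at heights near the cutoff, the cutoff must travel far to repair a small error in coverage. The literature on density-based conformal sets excludes this by assuming a lower bound on that probability, with an unspecified constant that depends on the true density \citep{lei13,lei14,izbicki,ohn}. Theorem 2 of \citet{sampson} states a rate for $\hat q$ without such a condition, but Section~\ref{sec:comparison} of the Supplementary Material shows that some restriction is needed. Sharp results on the spread of $g(Y)$ are known under log-concavity \citep{fmw}, and there are stochastic comparisons for unimodal densities \citep{dicrescenzo}. These do not reach the multi-modal fits for which CHCDS was designed.

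Here we restrict only the fitted density, which the user controls. The kernel, nearest neighbor and Gaussian mixture estimators used with CHCDS are all mixtures of translates of one kernel. We ask how large the adjustment can be over all such mixtures, and solve this extremal problem exactly for the Gaussian kernel and up to constants for the other standard kernels. One ingredient is the level set inequality of \citet{nicola}, from time-frequency analysis.

\section{Comparison idea}\label{sec:idea}

Let $X$ be a covariate and $Y\in\R^d$ a response, so that $d=1$ is the setting of \citet{sampson}. We condition on the training fold and treat the fit $\hat f(y\mid x)$ as fixed. Fix $0<\alpha<1$ and write $\gamma=1-\alpha$. For a bounded density $g$, define the mass above height $t$ and the cutoff at coverage $p$ by
\[
P_g(t)=\int_{\{g>t\}}g,\qquad c_g(p)=\inf\{t\ge0:P_g(t)\le p\}\qquad(p\ge 0).
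\]
Thus $c_g(p)=0$ for $p\geq1$. Let $\hat c(x)$ be the cutoff of $\hat f(\cdot\mid x)$ at coverage $\gamma$. From $n$ calibration pairs, CHCDS computes
\[
V_i=\hat f(Y_i\mid X_i)-\hat c(X_i),\qquad \hat q=V_{(j)},\qquad j=\lfloor\alpha(n+1)\rfloor ,
\]
where $V_{(j)}$ is the $j$th smallest score, and reports $\{y:\hat f(y\mid x)>\hat c(x)+\hat q\}$. We assume $j\ge1$.

For a kernel $K$, let $\M_K$ be the set of densities $\int K(y-\theta)\,\mu(d\theta)$, where $\mu$ is any probability measure. The quantity that governs $\hat q$ is the largest gap between two cutoffs,
\begin{equation}\label{eq:G}
G(a,b)=\sup_{g\in\M_K}\{c_g(a)-c_g(b)\}\qquad(0\le a\le b\le1).
\end{equation}
Arguments outside $[0,1]$ are replaced by the nearest endpoint, and $G(a,b)=0$ for $a>b$.

There is a simple family of candidates for the supremum. Put weight $w$ on one copy of the kernel and spread the remaining mass very thinly. Writing $\kappa=c_K$, the cutoffs of this mixture tend to
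\[
\kappa_w(p)=w\,\kappa(p/w)\qquad(0<w\le1).
\]
One might expect overlapping components to produce steeper slopes and hence larger gaps. We show that for Gaussian components they never do, and that for other kernels they gain at most a constant factor.

\section{Theoretical Properties}

We use two assumptions. The proofs are in Section~\ref{sec:proofs} of the Supplementary Material.

\begin{assumption}\label{a:fit}
The kernel $K(y)=k(|y|)$ is a continuous log-concave density on $\R^d$. The fit is jointly measurable and has the form
$\hat f(y\mid x)=\int h_x^{-d}K\{(y-\theta)/h_x\}\,\mu_x(d\theta)$,
with probability measures $\mu_x$ and bandwidths $h_x\ge h>0$.
\end{assumption}

\begin{assumption}\label{a:data}
The calibration pairs are independent and identically distributed, with a conditional density $f$ such that
$E\{\frac12\int|f(y\mid X)-\hat f(y\mid X)|\,dy\}\le\epsilon$.
\end{assumption}

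Assumption~\ref{a:data} only names the error $\epsilon\in[0,1]$ of the fit. With the Gaussian kernel, Assumption~\ref{a:fit} allows any mixture of normal densities whose covariances satisfy $\Sigma\succeq h^2I$, because $N(\theta,\Sigma)=N(\theta,\Sigma-h^2I)*N(0,h^2I)$. In particular it covers the conditional density of a joint Gaussian mixture, normalized to integrate to one in $y$.

The first result reduces the statistical question to \eqref{eq:G} without loss.

\begin{theorem}\label{t:transfer}
Let $B\sim\mathrm{Beta}(n+1-j,j)$. For every $t\ge0$,
\begin{align*}
\sup\,\pr(h^d\hat q>t)&=\pr\{G(B-\epsilon,\gamma)>t\},\\
\sup\,\pr(h^d\hat q<-t)&=\pr\{G(\gamma,B+\epsilon)>t\}.
\end{align*}
Here and below, suprema of this kind are over all fits and distributions that satisfy Assumptions~\ref{a:fit} and~\ref{a:data} with the given $K$, $h$ and $\epsilon$.
\end{theorem}

Our main result computes $G$ for the Gaussian kernel. In this case
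\[
\kappa(p)=(2\pi)^{-d/2}\exp\{-\chi^2_d(p)/2\},
\]
where $\chi_d^2(p)$ is the $p$ quantile of the chi-squared distribution with $d$ degrees of freedom.

\begin{theorem}\label{t:gauss}
Let $K$ be the standard normal density on $\R^d$.
\begin{enumerate}
\item[(i)] For $g\in\M_K$ and $0<b<1$, there is a unique $w\in(b,1]$ with $c_g(b)=\kappa_w(b)$. With this $w$,
\[
|c_g(p)-c_g(b)|\le|\kappa_w(p)-\kappa_w(b)|\qquad(0\le p\le1).
\]
\item[(ii)] For $0\le a<b\le1$,
\[
G(a,b)=\begin{cases}b\,\kappa(a/b),&d=1,\\ \kappa(a)-\kappa(b),&d\ge2.\end{cases}
\]
\end{enumerate}
\end{theorem}

Part (i) says that one cutoff of a mixture, such as the $\hat c(x)$ that CHCDS already computes, controls all the others. For $d\ge2$, part (ii) says that $g(Y)$ is smaller in the dispersive order \citep{shaked} than $K(Z)$, where $Y\sim g$ and $Z\sim K$. Hence a single Gaussian is the worst fit at every level, sample size and error, however many modes its competitors have. When $\epsilon=0$ it attains both suprema in Theorem~\ref{t:transfer} for all $t$ at once. For $d=1$ the worst case is instead a Gaussian of weight $b$ on a diffuse background.

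For a general kernel, the answer is determined by the kernel's own cutoffs through
\[
\Omega(\delta)=\sup_{p\ge1/2}\{\kappa(p)-\kappa(p+\delta)\}\qquad(\delta\ge0).
\]

\begin{theorem}\label{t:general}
Let $K$ be as in Assumption~\ref{a:fit} and let $0<p_0\le1/2$. There is a constant $C$, depending only on $K$ and $p_0$, such that
\[
C^{-1}\Omega(b-a)\le G(a,b)\le C\,\Omega(b-a)
\]
whenever $p_0\le a\le1-p_0$ and $a<b\le1$.
\end{theorem}

\begin{corollary}\label{c:rate}
For all sufficiently large $n$ and all $\epsilon\in[0,1]$,
\[
\sup E|\hat q|\asymp h^{-d}\,\Omega(\epsilon+n^{-1/2}),
\]
with constants depending only on $K$ and $\alpha$. For the Gaussian kernel with $d=1$ and $\epsilon=0$, for either sign and each $t>0$,
\[
\sup\,\pr\left[\pm\hat q>\frac t{2h}\left\{\frac{\alpha(1-\alpha)\log n}{n}\right\}^{1/2}\right]\longrightarrow1-\Phi(t),
\]
where $\Phi$ is the standard normal distribution function.
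\end{corollary}

These are uniform statements, and the least favorable mixture may change with $n$. The logarithm in the scalar case needs many components, as the next bound shows.

\begin{corollary}\label{c:finite}
Let $g$ be a mixture of at most $m$ normal densities on $\R$ with unit variance, and let $0<a<b<1$. Then $c_g(a)-c_g(b)\le(b-a)z_m/2$, where $z_m>0$ solves
$\{2\Phi(z_m)-1\}\exp(z_m^2/2)=mb/(1-b)$.
\end{corollary}

\section{Examples}

Let $\sigma$ be the area of the unit sphere in $\R^d$, with $\sigma=2$ for $d=1$, and let $\Psi(r)=\int_{|y|\le r}K$. Then $\kappa\{\Psi(r)\}=k(r)$. Wherever $k$ is positive and differentiable,
\begin{equation}\label{eq:slope}
-\kappa'\{\Psi(r)\}=\frac{-(\log k)'(r)}{\sigma r^{d-1}}\qquad(r>0).
\end{equation}
Write $p=\Psi(r)\ge1/2$. If $k(r)\propto\exp(-r^\beta)$ with $\beta\ge1$, then \eqref{eq:slope} equals $\beta r^{\beta-d}/\sigma$, and $r^\beta\asymp\log\{e/(1-p)\}$. If $k(r)\propto(1-r^2)_+^\beta$ with $\beta>0$, then \eqref{eq:slope} has order $(1-r)^{-1}\asymp(1-p)^{-1/(\beta+1)}$. Integration gives, for $0<\delta\le1$,
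\[
\Omega(\delta)\asymp\delta\{\log(e/\delta)\}^{(1-d/\beta)_+}\qquad\text{and}\qquad\Omega(\delta)\asymp\delta^{\beta/(\beta+1)},
\]
respectively. So the kernel $\exp(-r^\beta)$ has a uniformly root-$n$ adjustment exactly when $d\ge\beta$. Table~\ref{tab} lists the common cases.

\begin{table}[ht]
\centering
\caption{Worst-case order of $h^dE|\hat q|$ for a correctly specified fit.}\label{tab}
\begin{tabular}{lcc}
Kernel & $d=1$ & $d\ge2$\\
Laplace & $n^{-1/2}$ & $n^{-1/2}$\\
Gaussian & $(\log n/n)^{1/2}$ & $n^{-1/2}$\\
Biweight & $n^{-1/3}$ & $n^{-1/3}$\\
Epanechnikov & $n^{-1/4}$ & $n^{-1/4}$
\end{tabular}
\end{table}

For the Gaussian kernel in the plane, $G(a,b)=(b-a)/(2\pi)$. Adding the two tails in Theorem~\ref{t:transfer} gives, for every bivariate Gaussian mixture fit,
\begin{equation}\label{eq:plane}
\pr(2\pi h^2|\hat q|>\epsilon+t)\le\pr(|B-\gamma|>t)\qquad(t\ge0).
\end{equation}

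On the line, take $h=1$ and raise the coverage from $0.9$ by $0.05$, $0.01$ or $0.001$. The cutoff of a single Gaussian falls by about $0.045$, $0.0083$ and $0.00082$. By Theorem~\ref{t:gauss}, the largest falls over all mixtures are about $0.058$, $0.014$ and $0.0018$. For a Gaussian kernel estimate on $75$ neighbors, the number used by \citet{sampson}, Corollary~\ref{c:finite} bounds the slope of the cutoff at coverage $0.9$ by about $1.8$, whatever the data. The slope for a single Gaussian is $0.82$.

\section{Discussion}

The additive adjustment can be bounded from the kernel, the bandwidth and the average total variation error alone. Taking $t=h^d\hat c(x)$ in Theorem~\ref{t:transfer} bounds the probability of a negative cutoff, and hence of the resulting infinite set, at a given $x$. Read in the other direction, a bound such as \eqref{eq:plane} turns a large observed adjustment into a finite sample lower confidence bound for $\epsilon$.

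No uniform bound of this kind holds for ratios of cutoffs, which govern the multiplicative version of CHCDS, because $\kappa_\gamma(\gamma)=0<\kappa_\gamma(p)$ for $p<\gamma$. We have not found the exact value of $G$ for kernels other than the Gaussian. Our results concern the height of the cutoff; conditional coverage and the shape of the sets are studied by \citet{ohn}.

\newpage
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

The first section gives the proofs. The second relates the results and methods to earlier work.

\section{Proofs}\label{sec:proofs}

Every $g\in\M_K$ is continuous, is bounded by $k(0)$ and vanishes at infinity. For $t\ge0$ we have $c_g(p)>t$ if and only if $P_g(t)>p$. Hence, with $U$ uniform on $(0,1)$, the variable $c_g(U)$ has the law of $g(Y)$ for $Y\sim g$. Also $c_g(0)=\max g$.

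By log-concavity, $k$ is constant on an initial interval, possibly a single point, and then strictly decreasing while it is positive. This gives $\kappa\{\Psi(r)\}=k(r)$ for all $r\ge0$. The function $k$ is locally Lipschitz where it is positive, and $\Psi'(r)=\sigma r^{d-1}k(r)$. It follows that $\kappa$ is continuous on $[0,\infty)$ and Lipschitz on compact subsets of $(0,1)$.

\begin{lemma}\label{l:dust}
For $0<w\le1$ and $0\le a\le b\le1$, we have $G(a,b)\ge\kappa_w(a)-\kappa_w(b)$.
\end{lemma}

\begin{proof}
Let $g_\tau=wK+(1-w)K*N(0,\tau^2I)\in\M_K$ and $\eta=(2\pi\tau^2)^{-d/2}$. Then $0\le g_\tau-wK\le\eta$, and $\{g_\tau>t\}$ has volume at most $1/t$. So for $t>\eta$,
\[
wP_K(t/w)\le P_{g_\tau}(t)\le wP_K\{(t-\eta)/w\}+\eta/t.
\]
Since $wP_K(t/w)=\pr\{\kappa_w(U)>t\}$, the variable $c_{g_\tau}(U)$ converges in distribution to $\kappa_w(U)$ as $\tau\to\infty$. The function $\kappa_w$ is continuous, so $c_{g_\tau}(p)\to\kappa_w(p)$ for every $0<p<1$. Convergence at $p=0$ and $p=1$ is immediate.
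\end{proof}

\subsection{Proof of Theorem~\ref{t:transfer}}

\begin{proof}
Rescale the response so that $h=1$. Let $c_x$ be the cutoff function of $\hat f(\cdot\mid x)$. A bandwidth $h_x\ge1$ multiplies cutoffs by $h_x^{-d}\le1$, so $c_x(a)-c_x(b)\le G(a,b)$. Let $V$ be a calibration score, and let $V^*$ be the score when the response is drawn from $\hat f(\cdot\mid X)$ instead. Their laws are within $\epsilon$ in total variation. Moreover $V^*$ has the law of $c_X(U)-c_X(\gamma)$, with $U$ independent of $X$.

The event $\hat q>t$ occurs when at least $n+1-j$ scores exceed $t$, and $\hat q<-t$ occurs when at least $j$ scores are below $-t$. As $B$ has the law of the $(n+1-j)$th smallest of $n$ uniforms,
\begin{equation}\label{eq:binom}
\pr(\hat q>t)=\pr\{B\le\pr(V>t)\},\qquad\pr(\hat q<-t)=\pr\{B\ge1-\pr(V<-t)\}.
\end{equation}

\emph{Upper tail.} We always have $V\le G(0,\gamma)$, so both sides of the first identity vanish if $G(0,\gamma)\le t$. Otherwise let $u^*=\sup\{u\in[0,\gamma]:G(u,\gamma)>t\}$. Then $\pr(V^*>t)\le u^*$, and \eqref{eq:binom} gives
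\[
\pr(\hat q>t)\le\pr(B\le u^*+\epsilon)=\pr\{G(B-\epsilon,\gamma)>t\}.
\]
For the reverse inequality, take $u\in[0,\gamma]$ with $G(u,\gamma)>t$, and $g\in\M_K$ with $c_g(u)-c_g(\gamma)>t$. Set $\hat f(\cdot\mid x)=g$ for all $x$. The set $S=\{g>c_g(\gamma)+t\}$ is open and nonempty, and $\int_Sg\ge u$. Form $f$ from $g$ by moving mass $\min(\epsilon,\int_{S^c}g)$ from $S^c$ into $S$. Then $\pr(V>t)\ge\min(1,u+\epsilon)$. Let $u$ approach $u^*$ and use \eqref{eq:binom}.

\emph{Lower tail.} We always have $V\ge-G(\gamma,1)$, so we may assume $G(\gamma,1)>t$. Let $u_*=\inf\{u\in[\gamma,1]:G(\gamma,u)>t\}$. Then $\pr(V^*<-t)\le1-u_*$, and
\[
\pr(\hat q<-t)\le\pr(B\ge u_*-\epsilon)=\pr\{G(\gamma,B+\epsilon)>t\}.
\]
If $c_g(\gamma)-c_g(u)>t$, the set $S=\{g<c_g(\gamma)-t\}$ is open and nonempty, and $\int_Sg\ge1-u$. Moving mass into $S$ as before and letting $u$ approach $u_*$ proves equality.
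\end{proof}

\subsection{Proof of Theorem~\ref{t:gauss}}

\begin{proof}
Fix $g\in\M_K$, and write $P=P_g$ and $M=\max g$. The density $g$ is positive and real analytic, so its level sets have measure zero. Thus $P$ decreases continuously and strictly from $1$ to $0$ on $[0,M]$, and $c_g$ is its continuous inverse. The function $g(y)\exp(|y|^2/2)$ is a Laplace transform and hence log-convex, so
\begin{equation}\label{eq:hess}
\nabla^2\log g\succeq-I.
\end{equation}
Let $v(t)$ be the volume of $\{g>t\}$. By Sard's theorem, almost every $t\in(0,M)$ is a regular value of $g$. At such a value the level set is a compact hypersurface, and the coarea formula gives
\begin{equation}\label{eq:coarea}
-P'(t)=-tv'(t)=\int_{\{g=t\}}\frac{dS}{|\nabla\log g|}.
\end{equation}
For $d=1$ the integral is a finite sum.

Here $k(r)=(2\pi)^{-d/2}e^{-r^2/2}$. Put $H(r)=\Psi(r)/k(r)$. This is an increasing bijection of $(0,\infty)$, and $H'(r)=rH(r)+\sigma r^{d-1}$. If a multiple of a translate of $K$ exceeds $t$ exactly on a ball of radius $r$, then its integral over that ball is $tH(r)$. For $0<t<M$, define
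\[
z(t)=H^{-1}\{P(t)/t\},\qquad W(t)=\frac{t}{k\{z(t)\}}=\frac{P(t)}{\Psi\{z(t)\}}.
\]
So $W(t)K$ is the multiple of the kernel that has the same mass as $g$ above height $t$. We will show that $W$ is monotone.

\medskip\noindent\textbf{Claim 1.} At every regular value $t\in(0,M)$, we have $-P'(t)\ge\sigma z(t)^{d-2}$.

\medskip
First let $d=1$. Take $y_0$ with $g(y_0)=t$, and let $s=(\log g)'(y_0)\neq0$. By \eqref{eq:hess},
\[
g(y)\ge t\exp\{s(y-y_0)-(y-y_0)^2/2\}=t\,k(|y-y_0-s|)/k(|s|).
\]
The right side exceeds $t$ on an interval of radius $|s|$. Hence $P(t)\ge tH(|s|)$, that is, $|s|\le z(t)$. The level set has at least two points, so \eqref{eq:coarea} gives $-P'(t)\ge2/z(t)$.

Now let $d\ge2$, and let $r(t)$ be the radius of a ball of volume $v(t)$, so that $v=\sigma r^d/d$. The next two displays are the argument of \citet{nicola}. By the divergence theorem and \eqref{eq:hess},
\[
\int_{\{g=t\}}|\nabla\log g|\,dS=-\int_{\{g>t\}}\Delta\log g\le\sigma r(t)^d.
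\]
By the isoperimetric inequality, the level set has area at least $\sigma r(t)^{d-1}$. The Cauchy--Schwarz inequality and \eqref{eq:coarea} therefore give
\begin{equation}\label{eq:NT}
-P'(t)\ge\frac{\{\sigma r(t)^{d-1}\}^2}{\sigma r(t)^d}=\sigma r(t)^{d-2}.
\end{equation}
It remains to show that $r(t)\ge z(t)$. Since $P'=t\sigma r^{d-1}r'$, inequality \eqref{eq:NT} says that $-rr'\ge1/t$ almost everywhere. The function $r$ is decreasing, so
\[
r(s)^2\le r(t)^2-2\log(s/t)\qquad(t<s<M).
\]
Consequently, for every $s\ge t$, the volume $v(s)$ is at most the volume of the set where $t\,k(|y|)/k\{r(t)\}$ exceeds $s$. Applying the layer cake formula to both functions,
\[
P(t)=tv(t)+\int_t^\infty v(s)\,ds\le tH\{r(t)\}.
\]
Thus $z(t)\le r(t)$, and Claim 1 follows from \eqref{eq:NT} because $d\ge2$.

\medskip\noindent\textbf{Claim 2.} The function $W$ is nonincreasing, and $W\le1$.

\medskip
Differentiating $P=tH(z)$ at a regular value gives $P'=H(z)+tzz'\{H(z)+\sigma z^{d-2}\}$. By Claim 1,
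\[
-tzz'=\frac{H(z)-P'}{H(z)+\sigma z^{d-2}}\ge1.
\]
The function $z$ is decreasing, so $z(t)^2/2-z(s)^2/2\ge\log(s/t)$ for $t<s$. This is the inequality $W(t)\ge W(s)$. As $t\to0$, we have $P(t)\to1$ and $z(t)\to\infty$, so $W(t)\to1$. This proves Claim 2.

\medskip
For $0<p<1$, put $w(p)=W\{c_g(p)\}$. The two formulas for $W$ show that $w(p)>p$ and $c_g(p)=\kappa_{w(p)}(p)$. By Claim 2, $w(p)$ is nondecreasing and at most one. For fixed $p$, the quantity $\kappa_w(p)$ is zero for $w\le p$ and strictly increasing in $w$ thereafter. So $w=w(b)$ is the unique solution in (i), and
\[
c_g(p)\le\kappa_w(p)\quad(p\le b),\qquad c_g(p)\ge\kappa_w(p)\quad(p\ge b).
\]
The cases $p=0,1$ follow by continuity. Since $c_g$ is decreasing, this proves (i).

For $0<a<b<1$, part (i) and Lemma~\ref{l:dust} give
\[
G(a,b)=\sup_{b\le w\le1}\{\kappa_w(a)-\kappa_w(b)\}=\sup_{b\le w\le1}\int_a^b-\kappa'(p/w)\,dp.
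\]
By \eqref{eq:slope}, $-\kappa'\{\Psi(r)\}=r^{2-d}/\sigma$. This is increasing in $r$ for $d=1$, so the supremum is at $w=b$. It is nonincreasing for $d\ge2$, so the supremum is at $w=1$. When $a=0$ or $b=1$, the upper bound follows from the continuity of each $c_g$ and the lower bound from Lemma~\ref{l:dust}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:general}}

\begin{proof}
Write $\delta=b-a$. The constant $C$ depends only on $K$ and $p_0$ and may change between occurrences. The function $\Omega$ is nondecreasing and subadditive, and $\Omega(1)=\kappa(1/2)>0$. Hence
\begin{equation}\label{eq:sub}
\Omega(x)\le(1+x/u)\,\Omega(u)\quad(x\ge0,\ u>0),\qquad u\le C\,\Omega(u)\quad(0<u\le1).
\end{equation}

\emph{Lower bound.} Define $\Omega_a$ like $\Omega$, with the supremum taken over $p\ge a$. For $a\le p\le1$, Lemma~\ref{l:dust} with $w=a/p$ gives
\[
G(a,b)\ge w\{\kappa(p)-\kappa(p+\delta/w)\}\ge p_0\{\kappa(p)-\kappa(p+\delta)\}.
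\]
So $G(a,b)\ge p_0\Omega_a(\delta)$. As in \eqref{eq:sub}, $\delta\le C\Omega_a(\delta)$, because $\Omega_a(1)\ge\kappa(1-p_0)>0$. Since $\kappa$ is Lipschitz on $[p_0,1-p_0]$, we obtain $\Omega(\delta)\le C\delta+\Omega_a(\delta)\le C\Omega_a(\delta)$.

\emph{Upper bound.} Let $g\in\M_K$ have mixing measure $\mu$, and suppose $c_g(a)>c_g(b)$. Put
\[
s=c_g(a),\qquad t=\{c_g(a)+c_g(b)\}/2,\qquad A=\{g\ge s\}.
\]
Then $s/2\le t<s$. The set $A$ is compact, $\int_Ag\ge a$, and $g$ has mass at most $\delta$ on $\{t<g<s\}$. Let $R$ be the radius of a ball with the volume $|A|$ of $A$. Since $g\le k(0)$, we have $R\ge1/C$. We must show that $s-t\le C\Omega(\delta)$.

\medskip\noindent\textbf{Step 1: the two level sets come close.}
Let $\ell>0$ be the distance from $A$ to $\{g\le t\}$, attained at $y_1\in A$ and $y_2$. By continuity, $g(y_1)=s$. The points outside $A$ at distance less than $\ell$ from it lie in $\{t<g<s\}$. By the Brunn--Minkowski inequality their volume is at least $\sigma R^{d-1}\ell$. Therefore
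\begin{equation}\label{eq:close}
s\ell R^{d-1}\le C\delta.
\end{equation}
If $\ell>1$, then $s\le C\delta\le C\Omega(\delta)$ and we are done. Assume $\ell\le1$.

\medskip\noindent\textbf{Step 2: distant components contribute little at $y_1$.}
Let $\theta\sim\mu$ and $\rho=|y_1-\theta|$, so that $Ek(\rho)=s$. We claim that
\begin{equation}\label{eq:moment}
E\{k(\rho)(1+\rho)^{d-1}\}\le CsR^{d-1}.
\end{equation}
Choose $R_0$ with $\Psi(R_0)\ge1-p_0/2$ and $k(R_0)\le k(0)/e$. Log-concavity gives
\begin{equation}\label{eq:decay}
k(r+u)\le k(r)e^{-u/R_0}\qquad(r\ge R_0,\ u\ge0).
\end{equation}
Splitting the kernel at radius $R_0$,
\[
p_0\le\int_Ag\le\frac{p_0}2+k(0)\int_A\mu\{\theta:|\theta-y|\le R_0\}\,dy.
\]
So some ball of radius $R_0$, with center $y_0$ say, has $\mu$-measure at least $1/(CR^d)$. By comparing volumes, there is a point $y\notin A$ with $|y-y_0|\le2R$. At this point $s>g(y)\ge k(R_0+2R)/(CR^d)$. With $R_1=R_0+3R$, inequality \eqref{eq:decay} yields
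\[
k(R_1)\le CsR^de^{-R/R_0}\le Cs.
\]
The event $\rho\le R_1$ contributes at most $s(1+R_1)^{d-1}$ to \eqref{eq:moment}. If $\rho=R_1+u$ with $u>0$, then
\[
k(\rho)(1+\rho)^{d-1}\le k(R_1)(1+R_1)^{d-1}e^{-u/R_0}(1+u)^{d-1}\le Cs(1+R_1)^{d-1}.
\]
Since $1+R_1\le CR$, this proves \eqref{eq:moment}.

\medskip\noindent\textbf{Step 3: the increment of one component.}
For every $r\ge0$,
\begin{equation}\label{eq:incr}
k(r)-k(r+\ell)\le C\,\Omega\{\ell k(r)(1+r)^{d-1}\}.
\end{equation}
To see this, let $\Psi(r_0)=1/2$. For $r\ge r_0$, the left side equals $\kappa\{\Psi(r)\}-\kappa\{\Psi(r+\ell)\}$, and $\Psi(r+\ell)-\Psi(r)\le\sigma\ell k(r)(1+r)^{d-1}$. So \eqref{eq:incr} follows from \eqref{eq:sub}. For $r<r_0$, the function $k$ is Lipschitz on $[0,r_0]$, so the left side is at most $C\ell+k(r_0)-k(r_0+\ell)\le C\Omega(\ell)$. As $k(r)\ge k(r_0)>0$, inequality \eqref{eq:incr} again follows from \eqref{eq:sub}.

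\medskip
Finally, $|y_2-\theta|\le\rho+\ell$. Using \eqref{eq:incr}, \eqref{eq:sub}, \eqref{eq:moment} and \eqref{eq:close} in turn,
\begin{align*}
s-t\le g(y_1)-g(y_2)&\le E\{k(\rho)-k(\rho+\ell)\}\\
&\le C\,\Omega(\delta)\left[1+\frac\ell\delta E\{k(\rho)(1+\rho)^{d-1}\}\right]\le C\,\Omega(\delta).\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
Take $h=1$ and put $\delta=\epsilon+n^{-1/2}$. Constants now depend on $K$ and $\alpha$. For every real $u$,
\[
G(u,\gamma)+G(\gamma,u)\le C\,\Omega(|u-\gamma|).
\]
This follows from Theorem~\ref{t:general} for $u\ge\gamma/2$, and from $G\le k(0)$ for $u<\gamma/2$. Integrating the tails in Theorem~\ref{t:transfer}, and using \eqref{eq:sub} and $E|B-\gamma|\le Cn^{-1/2}$, we obtain
\[
E|\hat q|\le C\,E\,\Omega(|B-\gamma|+\epsilon)\le C\,\Omega(\delta).
\]
For the lower bound, recall that $n^{1/2}(B-\gamma)$ converges in distribution to $N(0,\alpha\gamma)$. So $\pr(B>\gamma+n^{-1/2})\ge1/C$ for large $n$. With $t=G(\gamma,\gamma+\delta)/2>0$, Theorem~\ref{t:transfer} gives $\sup E|\hat q|\ge t/C$. By Theorem~\ref{t:general} and \eqref{eq:sub}, $t\ge\Omega\{\min(\delta,\alpha)\}/C\ge\Omega(\delta)/C$.

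In the scalar Gaussian case, $G(a,b)=b\,k(z)$ with $2\{1-\Phi(z)\}=(b-a)/b$. By Mills' ratio, as $a,b\to\gamma$ with $a<b$,
\[
G(a,b)\sim\frac{b-a}2\left(2\log\frac1{b-a}\right)^{1/2}.
\]
Therefore both $G(B,\gamma)$ and $G(\gamma,B)$, divided by $(\alpha\gamma\log n/n)^{1/2}/2$, converge in distribution to the positive part of a standard normal variable. Theorem~\ref{t:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
Let $w_1,\dots,w_m$ be the weights and let $t=c_g(b)$. The inequality $2\{1-\Phi(z)\}\le e^{-z^2/2}$ for $z\ge 0$ shows that $\int_{\{wK\le t\}}wK\le(2\pi)^{1/2}t$ for every $w\ge0$. Where $g\le t$, each weighted component is at most $t$. Hence $1-b\le m(2\pi)^{1/2}t$.

In the notation of the proof of Theorem~\ref{t:gauss}, $H\{z(t)\}=b/t\le(2\pi)^{1/2}mb/(1-b)$. Thus $z(s)\le z(t)\le z_m$ for $t\le s<M$. Integrating Claim 1 from $c_g(b)$ to $c_g(a)$ gives $b-a\ge2\{c_g(a)-c_g(b)\}/z_m$.
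\end{proof}

\section{Comparison with Earlier Results}\label{sec:comparison}

Theorem 2 of \citet{sampson} assumes a positive continuous density on a compact set, a uniform estimation error $b_{n_{\rm train}}$, and continuity of the quantile function of the score. It states that $\hat q=O_p(b_{n_{\rm train}}+n^{-1/2})$. These hypotheses do not suffice for that rate. Let
\[
\hat f(y)=f(y)=1+\tfrac12\,\mathrm{sign}(y-\tfrac12)\,|y-\tfrac12|^{1/3}\quad(0\le y\le1),\qquad\alpha=\int_0^{1/2}f.
\]
The hypotheses hold with no estimation error, and $\hat q=f(Y_{(j)})-1$. Since $n^{1/2}(Y_{(j)}-1/2)$ has a normal limit, $n^{1/6}\hat q$ has a nondegenerate limit. Their coverage theorem is unaffected. Corollary~\ref{c:rate} supplies a rate with a matching lower bound, replaces the uniform error by an average total variation error, and needs no compactness, positivity or continuity of $f$.

Lower bounds on the probability of a band of density heights are assumed by \citet{lei13}, \citet{lei14}, \citet{izbicki} and \citet[Assumption 2.3]{ohn}. For Gaussian mixtures with $d\ge2$, Theorem~\ref{t:gauss} proves such a bound with the best constant. Indeed, by \eqref{eq:slope}, the band between $c_g(b)$ and $c_g(a)$ has probability at least $\sigma\chi_d^2(a)^{(d-2)/2}$ times its height. Those papers also assume an upper bound, which we neither need nor prove.

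Theorem~\ref{t:transfer} combines two standard tools, the beta law of split conformal coverage \citep{vovk} and a total variation comparison as in \citet{barber}. Inequality \eqref{eq:NT}, and the resulting monotonicity for volumes, are due to \citet{nicola} in the plane. They were developed by \citet{kulikov} and \citet{frank}, and for log-subharmonic functions on $\R^d$ by \citet{kalaj}. Those works bound the mass of a set of given volume, or convex integral functionals. Theorem~\ref{t:gauss} instead compares heights at given probabilities. For $d\ge2$ we derive it from their inequality. For $d=1$ that derivation fails, because $r\ge z$ then points the wrong way in \eqref{eq:NT}, and the extremal mixture is different. The Gaussian minorant we use there is a familiar consequence of \eqref{eq:hess}, the property that also underlies \citet{eldan}.

\end{document}
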